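# An Arbitrarily Accurate Integer Program for Network Revenue Management with Customer Choice and Bounded Peak Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auxiliary optimization problems used to approximate the network revenue management problem leave a gap that the user cannot control. We construct one whose error can be made arbitrarily small. It is a mixed integer program on a sampled scenario tree whose depth depends only on the desired accuracy. Let $W$ be the revenue that would be collected if every itinerary sold at its peak rate throughout the horizon, with each fare counted once per flight leg. For single-seat bookings and any substitutable choice model, the program estimates the optimal total expected revenue with expected error at most $\varepsilon W$. Solving it a constant number of times yields a policy that loses at most $\varepsilon W$. The network, capacities and fares are arbitrary, and horizons shorter than a constant are handled by direct dynamic programming. For fixed $\varepsilon$, the program has polynomial size under the logit model with disjoint consideration sets. The error is a relative error whenever $W$ is at most a constant $\theta$ times the optimal revenue. We show that, for large $\theta$ and small $\varepsilon$, approximating the optimal revenue of such instances is complete for the promise version of the class AM. The problem becomes PSPACE-hard when the bound is imposed on total demand instead of peak demand.

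Keywords: Network revenue management; customer choice; integer programming; computational complexity.

An airline that decides which itineraries to offer over time faces a dynamic program with one state variable for each flight leg. Since this dynamic program cannot be solved for realistic networks, it is customary to replace it with a smaller optimization problem. The optimal value of the smaller problem serves as an estimate of the attainable revenue, and its solution is turned into a policy.

The simplest such problem is the deterministic linear program studied by Liu and van Ryzin (2008). Kunnumkal and Topaloglu (2010) propose an auxiliary optimization problem that accounts for the randomness in the customer choices. It divides the fares among the flight legs and searches for the division that minimizes the sum of the single-leg value functions. The resulting upper bound is tighter than the earlier ones that they consider. Nevertheless, on their hub networks, the revenue of their policy stays about 4% to 7% below their bound, and the method has no parameter that closes this gap. This raises the question of whether an auxiliary problem of polynomial size can be made as accurate as we wish, even when the network is large and the capacities are small.

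In this paper, we answer this question affirmatively for instances with bounded peak demand. Our auxiliary problem keeps the flight legs together and economizes on time and randomness instead. We cut the horizon into a number of intervals that depends only on the accuracy, sample a tree of demand scenarios, and place a copy of the deterministic linear program at each node. Binary variables link the planned sales at a node to the realized sales at its children. The main difficulty is to show that little is lost by planning each interval in advance, although the optimal policy may react to every sale in the network. We do so by interpolating between planned and fully adaptive decisions, and by using the fact that the opportunity costs are bounded submartingales along the whole interpolation.

We also determine the complexity of the approximation problem. It is complete for promise AM, the class of problems that can be decided by drawing random bits and then checking a short certificate. Therefore, an accurate linear program of polynomial size would imply that P = NP, and an accurate integer program built without sampling would imply that AM = NP. Kunnumkal and Topaloglu (2010) work with time-invariant demand and note that this restriction is immaterial for their method. Once arbitrary accuracy is required, the time profile of the demand matters a great deal. Our results allow demand rates that stay within a constant factor of their averages, whereas sharply peaked demand makes the problem PSPACE-hard.

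There is a large literature on tractable approximations. Zhang and Adelman (2009) use affine value functions, and Kunnumkal and Talluri (2016, 2019) relate separable value functions to Lagrangian relaxations. Ma et al. (2020) obtain a fraction $1/(1+L)$ of the optimal revenue when each itinerary uses at most $L$ legs. Jasin and Kumar (2012), Bumpensanti and Wang (2020) and Li et al. (2026) give re-solving policies whose losses are bounded by constants that depend on the network, so their guarantees are strongest when the capacities are large. Sampled formulations appear in Talluri and van Ryzin (1999) and Möller et al. (2008). The general guarantees for scenario trees in Kearns et al. (2002) and Shapiro (2006) require a size that is exponential in the number of decision stages, which is here the number of time periods. Our analysis of the sampling error follows theirs once the number of stages has been reduced. Cetin et al. (2025) avoid the exponential dependence by solving a linear relaxation implicitly and rounding it. To our knowledge, no earlier formulation of polynomial size attains arbitrary relative accuracy on general networks with small capacities.

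We draw on several other ideas. Akan and Ata (2009) characterize optimal bid prices as martingales in a stochastic fluid model. Krylov (1999) bounds the loss from piecewise constant controls for diffusions. Papadimitriou et al. (2024) build on Condon et al. (1997) to show that approximating the optimal online matching policy is PSPACE-hard under time-varying arrivals, and Teng and Yang (2026) continue the study of hardness in online stochastic matching. Our reductions borrow from Papadimitriou et al. (2024) the use of rare requests with high fares to test constraints. The AM-complete problem from which we reduce is due to Drucker (2011).

Our contributions are as follows. 1) We give a sampled integer program that estimates the optimal revenue, and yields a policy, with error at most $\varepsilon W$, where $W$ is the peak revenue defined in Section 1. 2) For fixed $\varepsilon$, the number of scenarios is polynomial. It is a constant when the number of itineraries per seat, the number of legs per itinerary and the variation in peak revenue per seat are bounded. 3) We show that the approximation problem is complete for promise AM when $W$ is within a sufficiently large constant factor of the optimal revenue and the allowed relative error is a sufficiently small constant. 4) We show that peak demand cannot be replaced with total demand unless the polynomial hierarchy collapses. These results are theoretical. Our constants are very large, and we report no computational experiments.

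The paper proceeds as follows. In Section 1, we state the model. In Section 2, we reduce the number of decision stages to a constant. In Section 3, we formulate the integer program and bound its error. In Section 4, we prove the complexity results. In Section 5, we conclude.

## 1 Problem Formulation

The flight legs, itineraries and time periods are indexed by $\mathcal L$, $\mathcal J$ and $\mathcal T=\{1,\ldots,\tau\}$. Leg $i$ has $c_i\ge1$ seats. Itinerary $j$ has a fare $r_j\ge0$ and takes one seat on each leg in a nonempty set $\mathcal L_j$, whose incidence vector is $a_j=(a_{ij})_{i\in\mathcal L}$. We write $e_i$ for the $i$th unit vector and $[u]^+=\max\{u,0\}$.

At most one itinerary is sold in each period. If we offer the set $S$ in period $t$, then itinerary $j$ is sold with probability $P_{jt}(S)$, independently of the past. This probability includes the chance that a customer arrives, and it is zero for $j\notin S$. We assume throughout that the choice model is *substitutable*, meaning that $P_{jt}(S)\ge P_{jt}(S')$ whenever $j\in S\subseteq S'$. Every random utility model has this property. The optimal total expected revenue is $V_1(c)$, where $V_{\tau+1}=0$ and

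$$V_t(x)=\max_{S:\;a_j\le x\ \forall j\in S}\Big\{\sum_{j\in S}P_{jt}(S)\big[r_j+V_{t+1}(x-a_j)-V_{t+1}(x)\big]\Big\}+V_{t+1}(x).\tag{1}$$

We measure our errors in terms of the quantities

$$d_j=\tau\max_{t\in\mathcal T}P_{jt}(\{j\}),\qquad W_i=\sum_{j\in\mathcal J}a_{ij}\,r_j\,d_j,\qquad W=\sum_{i\in\mathcal L}W_i.$$

We call $d_j$ the *peak demand* for itinerary $j$ and $W$ the *peak revenue*. Substitutability implies that $P_{jt}(S)\le d_j/\tau$, so $V_1(c)\le W$. We assume that $W>0$. The size of our scenario tree depends on

$$\chi=\frac{|\mathcal J|}{W}\,\max_{j\in\mathcal J}\sum_{i\in\mathcal L_j}\frac{W_i}{c_i}.$$

We always have $\chi\le|\mathcal J|$. Furthermore, $\chi$ is at most the product of three factors: the largest number of legs in an itinerary, the number of itineraries per seat $|\mathcal J|/\sum_ic_i$, and the ratio of $\max_iW_i/c_i$ to its network average $W/\sum_ic_i$.

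It is convenient to treat the sale probabilities as the decisions. We let $\mathcal Q_t$ be the convex hull of the vectors $P_t(S)=(P_{jt}(S))_{j\in\mathcal J}$. The next proposition shows that these probabilities can be lowered at will. This device is known as sub-assortment sampling; see Feng et al. (2024).

**Proposition 1** *If $p\in\mathcal Q_t$ and $0\le p'\le p$, then $p'$ is a convex combination of vectors $P_t(S)$ with $S\subseteq\{j:p'_j>0\}$.*

**Proof** Scaling each term of a convex combination coordinate by coordinate, we may assume that $p=P_t(S)$. We use induction on the size of the support $S'$ of $p'$. If $S'$ is empty, then we offer nothing. Otherwise, substitutability gives $p'\le P_t(S')$, so that $h=\min_{j\in S'}p'_j/P_{jt}(S')$ lies in $(0,1]$. If $h=1$, then $p'=P_t(S')$. If $h<1$, then the vector $[p'-hP_t(S')]/(1-h)$ lies between $0$ and $P_t(S')$ and has a smaller support, so the induction assumption applies to it. □

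The next proposition gives conditions under which an error of $\varepsilon W$ is a small relative error. We let $\mu_j=\sum_tP_{jt}(\mathcal J)$ be the expected demand for itinerary $j$ when everything is offered.

**Proposition 2** *Assume that $|\mathcal L_j|\le L$ and $d_j\le\kappa\mu_j$ for all $j$, and that $\sum_ja_{ij}\mu_j\le\gamma c_i$ for all $i$, where $\gamma\ge1$. Then $W\le4\kappa\gamma L^2\,V_1(c)$.*

**Proof** By Proposition 1, we can sell itinerary $j$ with probability $P_{jt}(\mathcal J)/(2\gamma L)$ whenever all of its legs have seats. By Markov's inequality, each leg sells out with probability at most $1/(2L)$. Thus, each itinerary is available in each period with probability at least $1/2$, and $V_1(c)\ge\sum_jr_j\mu_j/(4\gamma L)$. The result follows because $W\le\kappa L\sum_jr_j\mu_j$. □

For time-invariant independent demands, we can take $\kappa=1$. For a time-invariant logit model, we can take $\kappa$ to be the reciprocal of the smallest probability with which an arriving customer declines the full assortment. This gives $\kappa\le3$ in the parallel flight experiments of Kunnumkal and Topaloglu (2010). If the arrival probabilities of the customer types vary over time, then $\kappa$ is multiplied by their largest peak-to-average ratio.

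## 2 Reducing the Number of Decision Stages

We fix $\delta\le1/2$ such that $1/\delta$ is an integer, and set

$$B=\delta^{-8},\qquad K=\delta^{-11}.$$

If $\tau<BK^2$, then (1) has at most $(|\mathcal J|+1)^\tau$ reachable states, which is polynomial for fixed $\delta$. We therefore assume that $\tau\ge BK^2$. By appending fewer than $B$ periods without arrivals, we arrange that $\tau=Bm$ for an integer $m\ge K^2$. This leaves $V_1(c)$ and $\chi$ unchanged and at most doubles $W$. Until Theorem 1, all quantities refer to the lengthened horizon. We divide this horizon into consecutive intervals $\mathcal T_1,\ldots,\mathcal T_B$ of $m$ periods each.

We *retain* itinerary $j$ if $r_j\ge\delta W_i/c_i$ for all $i\in\mathcal L_j$. In the problems that we define in this section and the next, only retained itineraries are sold. The vectors in $\mathcal Q_t$ and the sums over $j$ are restricted accordingly, but $W_i$, $W$ and $\chi$ keep their values. We let

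$$k_i=\lceil\delta c_i\rceil,\qquad\pi_i=W_i/k_i,\qquad\ell_j=\sum_{i\in\mathcal L_j}\pi_i.$$

If $W_i>0$, then the retained itineraries satisfy $\sum_ja_{ij}d_j\le c_i/\delta$. Since $\pi_i\le W_i/(\delta c_i)$, we obtain

$$\sum_jd_j\,\ell_j\le\frac W{\delta^2},\qquad\max_j\ell_j\le\bar\ell:=\frac{\chi W}{\delta|\mathcal J|}.\tag{2}$$

### 2.1 Review Problem

The *review problem* has $B$ stages and a state $x\in\mathbb Z^{\mathcal L}$, whose components may become negative. At the start of interval $b$, we choose a *plan* $p=(p_t)_{t\in\mathcal T_b}$ with $p_t\in\mathcal Q_t$. In period $t$, itinerary $j$ is sold with probability $p_{jt}$, whatever the state. We let $n_j(p)$ be the random number of sales of itinerary $j$ in the interval, and call $y=\sum_tp_t$ the *total* of the plan. If the interval starts in state $x$, then its reward is

$$\rho(x,y)=\sum_jr_jy_j-\sum_i\Big[\sum_ja_{ij}r_jy_j-\frac{\pi_i\,x_i}B\Big]^+.$$

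The second term penalizes the revenue that is planned on a nearly full leg. The value functions satisfy $U_{B+1}=0$ and

$$U_b(x)=\max_pQ_b(x,p),\qquad Q_b(x,p)=\rho\Big(x,\sum_tp_t\Big)+\mathbb E\,U_{b+1}\Big(x-\sum_ja_j\,n_j(p)\Big).$$

The feasible plans do not depend on the state, and $0\le\rho(x,y)-\rho(x-e_i,y)\le\pi_i/B$. By induction over the stages, we have

$$0\le U_b(x)-U_b(x-e_i)\le\pi_i.\tag{3}$$

The next proposition shows that policies for the review problem can be used in the original problem.

**Proposition 3** *If a policy for the review problem starts from $c$ and has expected reward $Z$, then there is a policy for the original problem with expected revenue at least $Z-W/B$.*

**Proof** We keep track of the state $x_t$ of the review problem in every period. Using Proposition 1, we sell itinerary $j$ with probability $\tilde p_{jt}=p_{jt}\mathbf 1(x_{it}\ge1\ \forall i\in\mathcal L_j)$. If nothing is sold, then we record a fictitious sale of itinerary $j$ with probability $(p_{jt}-\tilde p_{jt})/(1-\sum_{j'}\tilde p_{j't})$. Both kinds of sales are subtracted from $x_t$, which therefore evolves as in the review problem. The true remaining capacities are at least $x_t$, so the policy is feasible.

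The expected revenue is $\mathbb E\sum_{t,j}r_j\tilde p_{jt}$, and we have

$$\sum_{t,j}r_j(p_{jt}-\tilde p_{jt})\le\sum_i\sum_b\sum_{t\in\mathcal T_b}\mathbf 1(x_{it}\le0)\sum_ja_{ij}r_jp_{jt}.$$

If interval $b$ starts with $x_i\le0$, then the term for $(i,b)$ is at most the penalty that $\rho$ charges to leg $i$. Among the other intervals, at most one contains a period with $x_{it}\le0$, and it contributes at most $W_i/B$. Summing over the legs completes the proof. □

### 2.2 Interpolating between Planned and Adaptive Decisions

Proposition 3 implies that $U_1(c)\le V_1(c)+W/B$. To obtain a bound in the other direction, we let $\phi_i(x_i)=\min\{1,[1-x_i/k_i]^+\}$ and define the one-period reward

$$R(x,\psi)=\sum_jr_j\psi_j\Big[1-\sum_{i\in\mathcal L_j}\phi_i(x_i)\Big]-\frac1\tau\sum_i\pi_i[-x_i]^+.$$

For $\psi\in\mathcal Q_t$, we have $\sum_ja_{ij}r_j\psi_j\le W_i/\tau$. Considering the cases $x_i\ge1$ and $x_i\le0$ separately, we get

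$$0\le R(x,\psi)-R(x-e_i,\psi)\le\pi_i/\tau.\tag{4}$$

For $s\in[0,1]$, the *mixed problem* starts from $x_1=c$ and evolves as follows. At the start of each interval, we choose $p_t\in(1-\delta)\mathcal Q_t$ for all periods in the interval. In each period, after seeing the earlier sales, we also choose $q_t\in(1-\delta)\mathcal Q_t$. With $\psi_t=(1-s)p_t+sq_t$, we collect $R(x_t,\psi_t)$. The state moves to $x_t-a_j$ with probability $\psi_{jt}$ and otherwise stays the same.

We let $\Phi(s)$ be the optimal expected reward in the mixed problem. As in any finite horizon dynamic program, private randomization does not increase this value. We begin with the two ends of the interpolation.

**Proposition 4** *We have $\Phi(0)\le U_1(c)$ and $\Phi(1)\ge V_1(c)-3\delta W$.*

**Proof** If $s=0$, then the state evolves as in the review problem. Consider an interval that starts in state $x$ and uses a plan with total $y$, and let $u_i=\sum_ja_{ij}r_jy_j$. Since the state only decreases, (4) shows that the reward in the interval is at most

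$$\sum_tR(x,p_t)=\sum_jr_jy_j-\sum_i\Big\{u_i\,\phi_i(x_i)+\frac{\pi_i}B[-x_i]^+\Big\}.$$

We have $0\le u_i\le\pi_ik_i/B$. Checking the cases $x_i\le0$, $0<x_i<k_i$ and $x_i\ge k_i$, we see that the expression in braces is at least $[u_i-\pi_ix_i/B]^+$. Thus, the reward is at most $\rho(x,y)$, which gives the first inequality.

For $s=1$, we simulate an optimal policy for the original problem, including the itineraries that are not retained. The simulation fills the seats on each leg in a fixed order. Before it starts, we mark $k_i-1$ of the seats on leg $i$, chosen uniformly at random. We call an itinerary *eligible* if it is retained and the next seat on each of its legs is unmarked.

When the simulated policy offers $S$, we use $\psi_{jt}=(1-\delta)P_{jt}(S)$ for the eligible itineraries and $\psi_{jt}=0$ for the others. This is feasible by Proposition 1. A sale in the mixed problem is passed to the simulation. If there is no sale, then we pass a fictitious sale of itinerary $j$ with probability $(P_{jt}(S)-\psi_{jt})/(1-\sum_{j'}\psi_{j't})$. Given the marks, the simulated sales have exactly their law under the optimal policy. In particular, they are independent of the marks.

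The sales in the mixed problem take only unmarked seats. Hence, $x_{it}\ge0$ always, and $x_{it}\ge k_i$ whenever $\psi_{jt}>0$ and $i\in\mathcal L_j$. It follows that no penalty is incurred. The expected reward is thus $1-\delta$ times the expected revenue from the simulated sales of eligible itineraries.

It remains to bound the revenue from the other simulated sales. A sale of an itinerary that is not retained can be charged to one of its legs with $r_j<\delta W_i/c_i$. Leg $i$ is charged at most $c_i$ times, so these sales bring at most $\delta W$. Each seat is marked with probability less than $\delta$, so the sales that take a marked seat bring at most $\delta\sum_j|\mathcal L_j|r_jd_j\le\delta W$ in expectation. Therefore, $\Phi(1)\ge(1-\delta)(V_1(c)-2\delta W)\ge V_1(c)-3\delta W$. □

The next proposition is the main step of this section.

**Proposition 5** *We have $\Phi(1)-\Phi(0)\le W/(\delta^3\sqrt B)=\delta W$.*

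**Proof** We let $\sigma(t)$ be the first period of the interval that contains $t$, and $\mathcal F_t$ be the information given by the outcomes of the periods before $t$. A deterministic policy specifies $p_t$ for each history before $\sigma(t)$ and $q_t$ for each history before $t$. These policies form a compact convex set of finite dimension, and the expected reward is a polynomial in the policy and $s$. Thus, $\Phi$ is Lipschitz, and it is enough to bound $\Phi'(s)$ at each $s\in(0,1)$ where the derivative exists.

We fix such an $s$. We let $J_t(x,\omega)$ be the value function of the mixed problem at the start of period $t$, where $\omega$ is the plan that was in force in period $t-1$. This plan is irrelevant when $t=\sigma(t)$. We follow a policy that attains the maximum in the optimality equations after every history, including the histories of probability zero. We denote its states by $(x_t,\omega_t)$.

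First, we examine the opportunity costs $D_{jt}=J_t(x_t,\omega_t)-J_t(x_t-a_j,\omega_t)$. The same decisions are feasible in both states, so (4) gives $0\le D_{jt}\le\ell_j(\tau+1-t)/\tau$. Our decisions in period $t$ are optimal in the first state and feasible in the second. Hence,

$$\begin{aligned}J_t(x_t,\omega_t)&=R(x_t,\psi_t)+\mathbb E[J_{t+1}(x_{t+1},\omega_{t+1})\,|\,\mathcal F_t],\\J_t(x_t-a_j,\omega_t)&\ge R(x_t-a_j,\psi_t)+\mathbb E[J_{t+1}(x_{t+1}-a_j,\omega_{t+1})\,|\,\mathcal F_t].\end{aligned}$$

Subtracting and using (4), we obtain $D_{jt}\le\ell_j/\tau+\mathbb E[D_{j,t+1}\,|\,\mathcal F_t]$. Since $\phi_i(x_{it})$ is nondecreasing in $t$, the process

$$C_{jt}=D_{jt}+\ell_j\frac{t-1}\tau+r_j\sum_{i\in\mathcal L_j}\phi_i(x_{it}),\qquad t=1,\ldots,\tau+1,$$

is a submartingale with values in $[0,h_j]$, where $h_j=\ell_j+r_j|\mathcal L_j|$.

Second, we compute the derivative. We view the expected reward as a function of the sale probabilities at all histories. Its partial derivative with respect to $\psi_{jt}$ at a given history is the probability of that history times

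$$G_{jt}=r_j\Big[1-\sum_{i\in\mathcal L_j}\phi_i(x_{it})\Big]+J_{t+1}(x_t-a_j,\omega_{t+1})-J_{t+1}(x_t,\omega_{t+1}).$$

If we hold our policy fixed and vary the mixing parameter, then its expected reward stays below $\Phi$ and touches $\Phi$ at $s$. Therefore, $\Phi'(s)=\sum_t\mathbb E[(q_t-p_t)\cdot G_t]$.

Now let $p'_t\in(1-\delta)\mathcal Q_t$ be any $\mathcal F_{\sigma(t)}$-measurable vector. Moving $p_t$ toward $p'_t$, with all other decisions held fixed as functions of the history, gives a feasible policy and cannot increase the reward. This yields $(1-s)\,\mathbb E[(p'_t-p_t)\cdot G_t]\le0$. Letting $H_t(g)=\max\{q\cdot g:q\in(1-\delta)\mathcal Q_t\}$, we conclude that

$$\Phi'(s)\le\sum_t\mathbb E\big[H_t(G_t)-p'_t\cdot G_t\big].\tag{5}$$

Third, we bound the right side of (5). We let $\Gamma_{jt}=r_j+\ell_jt/\tau-C_{j,t+1}$. If there is no sale in period $t$, then $\Gamma_t=G_t$, and this event has probability at least $\delta$ given $\mathcal F_t$. Furthermore, $H_t(g)-p'_t\cdot g\ge0$ for all $g$. Thus, the term for period $t$ in (5) is at most $\delta^{-1}\mathbb E[H_t(\Gamma_t)-p'_t\cdot\Gamma_t]$.

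We choose $p'_t$ to maximize the inner product with $\bar\Gamma_t=\mathbb E[\Gamma_t\,|\,\mathcal F_{\sigma(t)}]$. Every $q\in\mathcal Q_t$ satisfies $0\le q_j\le d_j/\tau$, so

$$\begin{aligned}\mathbb E[H_t(\Gamma_t)-p'_t\cdot\Gamma_t]&=\mathbb E[H_t(\Gamma_t)-H_t(\bar\Gamma_t)]\le\sum_j\frac{d_j}\tau\,\mathbb E[\Gamma_{jt}-\bar\Gamma_{jt}]^+\\&=\sum_j\frac{d_j}{2\tau}\,\mathbb E\big|\Gamma_{jt}-\bar\Gamma_{jt}\big|\le\sum_j\frac{d_j}{2\tau}\sqrt{\mathbb E\,C_{j,t+1}^2-\mathbb E\,C_{j,\sigma(t)}^2}.\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and the fact that $\mathbb E[C_{j,t+1}\,|\,\mathcal F_{\sigma(t)}]\ge C_{j,\sigma(t)}\ge0$. Since $\mathbb E\,C_{jt}^2$ is nondecreasing in $t$, the quantities under the square root add up over $t$ to at most $mh_j^2$. Hence, their square roots add up to at most $h_j\sqrt{\tau m}$. By (2), we obtain

$$\Phi'(s)\le\frac1{2\delta\sqrt B}\sum_jd_jh_j\le\frac{W/\delta^2+W}{2\delta\sqrt B}\le\frac W{\delta^3\sqrt B}.\qquad\square$$

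Combining Propositions 3, 4 and 5, we have

$$V_1(c)-4\delta W\le U_1(c)\le V_1(c)+W/B.\tag{6}$$

## 3 Formulating the Auxiliary Integer Program

The review problem has few stages, but it still has exponentially many states. In this section, we replace its expectations with sample averages.

We let $\mathcal Y_b=\sum_{t\in\mathcal T_b}\mathcal Q_t$ be the set of possible totals in interval $b$. This is the set of expected sales vectors in the deterministic linear program for that interval, without the capacity constraints. By Proposition 1, it is closed under decreasing the coordinates toward zero.

Under the logit model with disjoint consideration sets, $\mathcal Y_b$ has a compact description. In this model, a customer of type $g$ arrives in period $t$ with probability $\lambda_{gt}$ and considers the itineraries in $\mathcal J_g$. The customer has preference weights $w_j$ for these itineraries and $w_g^0$ for buying nothing. By the sales-based formulation of Gallego et al. (2015), $\mathcal Y_b$ consists of the vectors $y\ge0$ for which there are $y_g^0\ge0$ such that

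$$y_g^0+\sum_{j\in\mathcal J_g}y_j=\sum_{t\in\mathcal T_b}\lambda_{gt},\qquad w_g^0\,y_j\le w_j\,y_g^0\qquad\forall g,\ j\in\mathcal J_g.$$

Given a stage $b_0$ and a state $x$, we build a tree whose root is at stage $b_0$. Every node $\nu$ at a stage $b(\nu)<B$ has

$$N=\lceil B^2K^3\chi\rceil$$

children. For each node $\nu$ other than the root, each itinerary $j$ and each $k=1,\ldots,K$, we draw an independent Poisson random variable $\xi_{jk}^\nu$ with mean $d_j/(BK)$. In effect, we cut the peak demand for an itinerary in an interval into $K$ slices. The binary variable $z_{jk}^\nu$ indicates whether we open slice $k$ at node $\nu$, before we learn how many customers it contains. With the state at the root fixed at $x$, the *auxiliary integer program* is

$$\begin{aligned}\max\quad&\sum_\nu N^{\,b_0-b(\nu)}\Big\{\sum_jr_jy_j^\nu-\sum_iu_i^\nu\Big\}\\\text{subject to}\quad&y^\nu\in\mathcal Y_{b(\nu)}&&\forall\nu\\&y_j^\nu=\frac{d_j}{BK}\sum_kz_{jk}^\nu&&\forall\nu,j\\&\sum_ja_{ij}r_jy_j^\nu\le\frac{\pi_i}B\,x_i^\nu+u_i^\nu&&\forall\nu,i\\&x^{\nu'}=x^\nu-\sum_ja_j\sum_k\xi_{jk}^{\nu'}z_{jk}^\nu&&\forall\nu,\ \forall\text{ children }\nu'\text{ of }\nu\\&z_{jk}^\nu\in\{0,1\},\quad u_i^\nu\ge0&&\forall\nu,i,j,k.\end{aligned}\tag{7}$$

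We let $Z_{IP}$ be the optimal value of problem (7) for $b_0=1$ and $x=c$.

The *IP policy* works as follows. At the start of each interval, it draws a new tree and solves problem (7) from the current stage and state of the review problem. It then picks any plan whose total is the optimal $y$ at the root, and carries out this plan as in the proof of Proposition 3.

For the analysis, we let $\Delta=W/(\delta^2BK)$, so that $B^2\Delta=\delta W$. We write $Y(y)$ for a vector of independent Poisson random variables with means $y_j$. The next proposition collects the two probabilistic facts that we need. Its second part is a standard concentration bound.

**Proposition 6** *Let $f(n)$ be a function of a nonnegative integer vector that changes by at most $\ell_j$ when $n_j$ changes by one. Let $p$ be a plan with total $y$.*

*(a) We have $|\mathbb Ef(n(p))-\mathbb Ef(Y(y))|\le2\Delta$.*

*(b) If $|\eta|\,\bar\ell\le1$, then $\log\mathbb E\exp\{\eta[f(Y(y))-\mathbb Ef(Y(y))]\}\le\eta^2\sum_jy_j\ell_j^2$.*

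**Proof** For part (a), we reveal the $m$ periods of the interval and their outcomes in a uniformly random order. When $h$ periods remain, the next outcome has sale probabilities $\tilde p$, where $\tilde p$ is the average of $p_t$ over the remaining periods. These periods form a uniformly random subset of size $h$, and $0\le p_{jt}\le d_j/\tau$. Therefore, $\tilde p_j$ has mean $y_j/m$ and standard deviation at most $d_j/(2\tau\sqrt h)$.

We couple the next outcome maximally with an outcome that is independent of the past and has sale probabilities $y/m$. Exactly one of the two outcomes is a sale of itinerary $j$ with conditional probability $|\tilde p_j-y_j/m|$. Since $\sum_{h=1}^m1/(2\sqrt h)\le\sqrt m$, replacing $n(p)$ with the sum of $m$ independent outcomes of the second kind changes the expectation of $f$ by at most $\sqrt m\sum_j\ell_jd_j/\tau$.

Next, we replace the number $m$ of these outcomes with a Poisson random variable with mean $m$. The sum then has the law of $Y(y)$. The expected number of outcomes that are added or removed is at most $\sqrt m$, so the expectation of $f$ changes by at most the same amount again. By (2) and $m\ge K^2$, the total change is at most $2W/(\delta^2B\sqrt m)\le2\Delta$.

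For part (b), we first replace $Y_j(y)$ with a sum of $M$ independent Bernoulli random variables with mean $\alpha=y_j/M$, and reveal all of these variables one at a time. Revealing a variable $X$ that belongs to itinerary $j$ changes the conditional expectation of $f$ by $(X-\alpha)v$, where $v$ is determined by the past and $|v|\le\ell_j$. Given the past, we have

$$\mathbb E\,e^{\eta(X-\alpha)v}\le\exp\{\alpha(e^{\eta v}-1-\eta v)\}\le\exp\{\alpha\eta^2\ell_j^2\}.$$

We multiply these bounds and let $M\to\infty$. The means converge because $f$ is Lipschitz, and the result follows from Fatou's lemma. □

We let $y(z)$ be the total defined by a binary array $z$ through the second constraint in (7), and call $z$ *feasible at stage $b$* if $y(z)\in\mathcal Y_b$. We define

$$\tilde Q_b(x,y)=\rho(x,y)+\mathbb E\,U_{b+1}\Big(x-\sum_ja_jY_j(y)\Big).$$

By (3) and Proposition 6(a), every plan $p$ with total $y$ satisfies

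$$|Q_b(x,p)-\tilde Q_b(x,y)|\le2\Delta.\tag{8}$$

Any $y\in\mathcal Y_b$ has $y_j\le d_j/B$. Rounding each $y_j$ down to a multiple of $d_j/(BK)$ therefore gives $y(z)$ for a feasible $z$. The rounding lowers the revenue term in $\rho$ by at most $W/(BK)\le\Delta$. It does not raise the penalty, and by (3), it does not lower the expectation in $\tilde Q_b$. Thus,

$$\Big|U_b(x)-\max_{z\text{ feasible}}\tilde Q_b(x,y(z))\Big|\le3\Delta.\tag{9}$$

Problem (7) can be written as a recursion on the tree. We let $\hat U_\nu(x)$ be the maximum over the feasible $z$ of

$$\hat Q_\nu(x,z)=\rho(x,y(z))+\frac1N\sum_{\nu'}\hat U_{\nu'}\Big(x-\sum_ja_j\sum_k\xi_{jk}^{\nu'}z_{jk}\Big),$$

where the sum is over the children of $\nu$ and is empty at stage $B$. The optimal value of problem (7) is the value of $\hat U$ at the root, and an optimal solution maximizes $\hat Q$ at the root. The next proposition bounds the sampling error.

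**Proposition 7** *If $\nu_0$ is the root of a tree built from stage $b_0$ and state $x$, then*

$$\mathbb E\max_{z\text{ feasible}}\big|\hat Q_{\nu_0}(x,z)-\tilde Q_{b_0}(x,y(z))\big|\le5(B-1)\Delta.$$

**Proof** For a node $\nu$ at stage $b$, we let $\mathcal X_\nu$ be the set of values that $x^\nu$ takes as the binary variables at the ancestors of $\nu$ vary. This set has at most $2^{|\mathcal J|K(b-b_0)}$ elements. It is determined by the samples on the path from the root to $\nu$, so it is independent of the samples below $\nu$.

We let $E_b$ be the expectation of the maximum of $|\hat Q_\nu(x',z)-\tilde Q_b(x',y(z))|$ over $x'\in\mathcal X_\nu$ and feasible $z$. This expectation is the same for all nodes at stage $b$, and $E_B=0$. It is enough to show that $E_b\le E_{b+1}+5\Delta$ for $b<B$.

In the definition of $\hat Q_\nu(x',z)$, the argument of $\hat U_{\nu'}$ belongs to $\mathcal X_{\nu'}$. By (9), replacing each $\hat U_{\nu'}$ with $U_{b+1}$ causes an error whose maximum over $(x',z)$ has expectation at most $E_{b+1}+3\Delta$.

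After this replacement, we condition on $\mathcal X_\nu$. For each pair $(x',z)$, the remaining error is the deviation from its mean of an average of $N$ independent copies of $U_{b+1}(x'-\sum_ja_jY_j(y(z)))$. The number $M$ of pairs satisfies $\log(2M)\le|\mathcal J|KB$. Furthermore, (2) gives $\sum_jy_j(z)\ell_j^2\le\bar\ell W/(\delta^2B)$.

We apply Proposition 6(b) with $\pm\eta$, where $\eta=1/(K\bar\ell)$. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we find that the expected largest absolute deviation is at most

$$\frac{\log(2M)}{N\eta}+\eta\,\frac{\bar\ell\,W}{\delta^2B}\le\frac{K^2B\chi W}{\delta N}+\Delta\le2\Delta.$$

Adding the two errors completes the proof. □

We can now state our first main result. In its statement, $W$ is the peak revenue of the instance before any periods are appended.

**Theorem 1** *Let $\varepsilon\in(0,1)$, $\delta=1/\lceil30/\varepsilon\rceil$, $B=\delta^{-8}$ and $K=\delta^{-11}$. For every instance of the model in Section 1 with $\tau\ge BK^2$, we have*

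$$\mathbb E\,|Z_{IP}-V_1(c)|\le\varepsilon W,$$

*and the IP policy, which solves problem (7) $B$ times, has expected revenue at least $V_1(c)-\varepsilon W$. Each tree has at most $B\lceil B^2K^3\chi\rceil^{B-1}$ nodes.*

**Proof** We work with the lengthened horizon. By Proposition 7 and (9), we have $\mathbb E|Z_{IP}-U_1(c)|\le5B\Delta\le\delta W$. Together with (6), this gives $\mathbb E|Z_{IP}-V_1(c)|\le5\delta W$.

Suppose that the IP policy is in state $x$ at stage $b$ and chooses the plan $\hat p$. Its tree is independent of the past, and its binary decision maximizes $\hat Q$ at the root. By (8), (9) and Proposition 7, the conditional expectation of $U_b(x)-Q_b(x,\hat p)$ is at most

$$3\Delta+2\Delta+10(B-1)\Delta\le10B\Delta.$$

The expected reward of a policy in the review problem is $U_1(c)$ minus the expected sum of these differences over the stages. Hence, it is at least $U_1(c)-10\delta W$. By Proposition 3 and (6), the expected revenue in the original problem is at least $V_1(c)-14\delta W-W/B\ge V_1(c)-15\delta W$.

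Lengthening the horizon at most doubled $W$, and $30\delta\le\varepsilon$, so both bounds follow. The bound on the number of nodes is immediate from the construction. □

Each node contributes $K|\mathcal J|$ or fewer binary variables. Since $\chi\le|\mathcal J|$, problem (7) has polynomial size for fixed $\varepsilon$ whenever the sets $\mathcal Y_b$ have compact descriptions. This is the case for independent demands and for the logit model above. For a general choice model, the numbers of binary variables and constraints remain polynomial, and the continuous variables include the offer set columns of the deterministic linear program. If $\chi$ is bounded, then the number of nodes does not grow with the network, the capacities or the horizon.

Under the conditions of Proposition 2, applying Theorem 1 with accuracy $\varepsilon/(4\kappa\gamma L^2)$ gives a policy that earns at least $(1-\varepsilon)V_1(c)$, for arbitrary fares and capacities. We also note that $V_1(c)\le\mathbb EZ_{IP}+\varepsilon W$, so any relaxation of problem (7) leads to an upper bound on the optimal total expected revenue.

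## 4 Characterizing the Complexity of the Problem

Problem (7) uses integer variables and random samples, and its guarantee involves peak demand. In this section, we examine whether any of these features can be avoided.

### 4.1 Bounded Peak Demand

A promise problem belongs to *promise AM* if it has a polynomial time verifier that reads the instance, a random string and a certificate, which may depend on the random string; see Babai and Moran (1988). For a yes instance, an accepted certificate must exist with probability at least $2/3$. For a no instance, it may exist with probability at most $1/3$. The class AM contains NP and lies in the second level of the polynomial hierarchy.

We define $\mathrm{GAP}(\theta,\varepsilon)$ as follows. The input is a number $v>0$ and an instance of the model in Section 1 that satisfies $W\le\theta V_1(c)$. The task is to distinguish $V_1(c)\ge v$ from $V_1(c)\le(1-\varepsilon)v$. The data are rational, the horizon is given in unary, and $P_{jt}(S)$ can be computed in polynomial time.

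Our lower bound uses *stochastic constraint satisfaction problems*. Such a problem has $n$ constraints, each of which involves one or two variables. The *random* variables are independent fair bits. After they are drawn, the *chosen* variables are given values in an alphabet of size $A\ge2$. We let OPT be the expectation of the largest number of constraints that can be satisfied. The main theorem of Drucker (2011) implies that there are constants $A$ and $\varepsilon_0>0$ for which distinguishing $\mathrm{OPT}=n$ from $\mathrm{OPT}\le(1-\varepsilon_0)n$ is hard for promise AM.

**Theorem 2** *For all fixed $\theta\ge1$ and $\varepsilon\in(0,1)$, the problem $\mathrm{GAP}(\theta,\varepsilon)$ belongs to promise AM. For all sufficiently large $\theta$ and sufficiently small $\varepsilon$, it is complete for promise AM. Hardness holds even with time-invariant independent demands, unit capacities and a bounded number of legs per itinerary.*

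**Proof** To show membership, we apply Theorem 1 with accuracy $\varepsilon/(8\theta)$. By Markov's inequality, $|Z_{IP}-V_1(c)|<\varepsilon V_1(c)/2$ with probability at least $3/4$. On this event, $Z_{IP}\ge(1-\varepsilon/2)v$ holds for yes instances and fails for no instances. The random string generates the tree, which can be done to within total variation distance $1/12$ in polynomial time.

The certificate is a feasible solution to problem (7) with value at least $(1-\varepsilon/2)v$. Membership of $y^\nu$ in $\mathcal Y_{b(\nu)}$ is certified by a basic solution that uses at most $|\mathcal J|+m$ offer set columns. If $\tau<BK^2$, then the certificate simply lists an offer set for every period and reachable state, and the verifier evaluates this policy exactly.

To show hardness, we start from a stochastic constraint satisfaction problem. The notation in the rest of this proof is local to it. We let $o_w\ge1$ be the number of constraints that involve variable $w$, so that $n\le\sum_wo_w\le2n$. We let $A_w\in\{2,A\}$ be the number of values that $w$ can take.

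For each variable $w$, we create a leg $w$, together with a leg $(w,a)$ for each value $a$. All legs have one seat. There are two kinds of itineraries. The *assignment* $[w,a]$ uses leg $w$ and all legs $(w,a')$ with $a'\ne a$. Thus, at most one assignment is sold for $w$, and selling $[w,a]$ leaves only $(w,a)$ free. For each constraint and each combination of values that satisfies it, a *test* uses the one or two corresponding legs. There are at most $A^2n$ tests.

We use positive integer constants $g$ and $u$ and a rational constant $\zeta\in(0,1/2]$, all to be chosen below. We set

$$\alpha=\frac1{4n},\qquad\beta=1-\alpha,\qquad h=4nu,\qquad\tau=4gh,\qquad\mu=\frac\zeta{\tau A^2n}.$$

In each period, each test is requested with probability $\mu$ and has fare $1/(\mu\tau)$. Each assignment for $w$ is requested with probability $\alpha/A_w$ and has fare

$$F_w=A^2\,o_w\,\beta^{\,t_w-\tau},$$

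where $t_w=0$ for a random variable and $t_w=3h$ for a chosen variable. The request probabilities add up to at most one. We note that $\beta^h\le e^{-u}$ and $\beta^{-\tau}\le e^{8gu}$. The purpose of the fares is to make $t_w$ act as a deadline for assigning $w$, although the demand does not change over time.

We first pass to an *idealized system* in which tests are never requested, but each test whose legs are free earns $1/\tau$ per period. We let $V^\circ$ be its optimal value. In the actual system, we can credit $1/\tau$ per period for each offered test in place of its fare, without changing the expected revenue. With this accounting, the total reward in either system lies between zero and $\sum_wF_w+A^2n\le3A^2e^{8gu}n$. A policy for either system can be copied in the other, earning at least the same reward, as long as no test is requested. Some test is requested with probability at most $\zeta$, so

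$$|V_1(c)-V^\circ|\le3\zeta A^2e^{8gu}n.\tag{10}$$

In the idealized system, we call it a *refusal* when an assignment is requested for a variable that is still unassigned, and is not sold. Consider the process that equals $F_w$ if $w$ is assigned by the end of period $t$, and equals $F_w(1-\beta^{\tau-t})$ otherwise. Its final value is the fare collected for $w$. Its conditional expected change in period $t$ is $-F_w\beta^{\tau-t}$ times the conditional probability of a refusal for $w$. Letting $\Psi=\sum_wF_w(1-\beta^\tau)$, we find that the expected revenue of any policy from the assignments is

$$\Psi-\mathbb E\sum_{\text{refusals }(w,t)}A^2\,o_w\,\beta^{\,t_w-t}.\tag{11}$$

We now bound $V^\circ$ from above. We associate with each random variable the value named in its first request, or an independent fair bit if it has no request. These values are independent fair bits. We call a variable *good* if it is assigned by the end of period $4h$ and, in case it is random, it is assigned its associated value.

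If $w$ is not good, then one of two events occurs. Either there is no request for $w$ in periods $3h+1,\ldots,4h$, which has probability at most $e^{-u}$, or there is a refusal for $w$ in a period $t\ge t_w$, which costs at least $A^2o_w$ in (11).

The tests earn at most $A^2n/g$ in the first $4h$ periods. Afterwards, a constraint whose variables are all good has one free test if it is satisfied and none otherwise. The expected number of satisfied constraints of this kind is at most OPT. Any other constraint has at most $A^2$ free tests, and a variable $w$ that is not good accounts for at most $o_w$ such constraints. Combining these observations with (11), we obtain

$$V^\circ\le\Psi+\mathrm{OPT}+A^2n/g+2A^2n\,e^{-u}.\tag{12}$$

To bound $V^\circ$ from below, we use the following policy. We accept the first request for each random variable. At the end of period $h$, we fill in the random variables that are still unassigned with private fair bits, and compute optimal values $a_w$ for the chosen variables. For a chosen variable $w$, we offer nothing up to period $h$, only $[w,a_w]$ in periods $h+1,\ldots,2h$, and all assignments afterwards.

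Refusals occur only for chosen variables and only up to period $2h$. For each such variable, their expected number is at most $2h\alpha=2u$, and each costs at most $A^2o_we^{-u}$ in (11). Each variable fails to receive its intended value by period $2h$ with probability at most $e^{-u/A}$. Therefore,

$$V^\circ\ge\Psi+\mathrm{OPT}-n/g-2n\,e^{-u/A}-4uA^2n\,e^{-u}.\tag{13}$$

We choose $g$ and $u$ large, and then $\zeta$ small, so that (10), (12) and (13) give $|V_1(c)-\Psi-\mathrm{OPT}|\le\varepsilon_0n/3$. These choices depend only on $A$ and $\varepsilon_0$. With $v=\Psi+n-\varepsilon_0n/3$, yes instances have $V_1(c)\ge v$ and no instances have $V_1(c)\le v-\varepsilon_0n/3$. Since $v=O(n)$, the relative gap is a positive constant.

Finally, we have $W\le A\alpha\tau\sum_wF_w+2A^2n=O(n)$. Accepting the first request for each variable and offering no tests shows that $V_1(c)\ge\Psi\ge n$. Thus, $W/V_1(c)$ is bounded by a constant. Each itinerary uses at most $A$ legs, and the instance can be built in polynomial time. □

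Theorem 2 has three consequences for instances with $W\le\theta V_1(c)$, when $\theta$ is a large enough constant. First, no bound that can be computed in polynomial time attains arbitrary relative accuracy unless P = NP. This applies to all linear programs that can be built in polynomial time, including the decomposition bounds under independent demands. Second, a deterministic polynomial time construction of an integer program with the accuracy of Theorem 1 would prove that AM = NP, which is an open problem. Third, $\mathrm{GAP}(\theta,\varepsilon)$ is not PSPACE-hard unless PSPACE = AM, in which case the polynomial hierarchy collapses.

### 4.2 Bounded Total Demand

We let $W^{\rm tot}$ be defined in the same way as $W$, but with the total demand $\sum_tP_{jt}(\{j\})$ in place of the peak demand $d_j$. The two quantities coincide when the demand is time-invariant.

Condon et al. (1997) consider a formula with $n$ clauses of at most three literals each. Its variables are set in a fixed order, alternately by a player and by a fair coin. They show that it is PSPACE-hard to approximate the optimal expected number of satisfied clauses to within some constant factor. The next proposition adapts the reduction of Papadimitriou et al. (2024) from this problem to our setting.

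**Proposition 8** *Approximating $V_1(c)$ to within some constant factor is PSPACE-hard, even for time-varying independent demands with unit capacities, at most three legs per itinerary and $W^{\rm tot}\le15\,V_1(c)$.*

**Proof** We discard the variables that appear in no clause, and use the legs, assignments and tests from the proof of Theorem 2. There are now at most seven tests for each clause. An assignment for $w$ has fare $8o_w$, and a test has fare $7n$.

The variables receive their requests in the given order. A variable of the player has two consecutive periods, in which its two assignments are requested with certainty, one after the other. A variable set by the coin has one period, in which each of its assignments is requested with probability $1/2$. In one final period, each test is requested with probability $1/(7n)$. The optimal expected revenue in this period is the number of tests whose legs are free.

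If a policy leaves $w$ unassigned, then we can accept the last request for $w$ and keep all other assignment decisions the same. This gains $8o_w$ and loses at most $7o_w$. Thus, an optimal policy assigns every variable, and $V_1(c)=8\sum_wo_w+\mathrm{OPT}$, where OPT is the optimal expected number of satisfied clauses.

Since $n\le\sum_wo_w\le3n$ and $\mathrm{OPT}\ge n/2$, we have $V_1(c)\le49\,\mathrm{OPT}$. An estimate of $V_1(c)$ with relative error $\varepsilon$ therefore gives an estimate of OPT with relative error $49\varepsilon$. Finally, $W^{\rm tot}\le32\sum_wo_w+21n\le117n$, whereas $V_1(c)\ge8n$. □

If an integer program of polynomial size had the guarantee of Theorem 1 with $W^{\rm tot}$ in place of $W$, then Proposition 8 would place PSPACE in randomized polynomial time with an NP oracle, and the polynomial hierarchy would collapse.

## 5 Conclusions

We constructed an auxiliary integer program for network revenue management with substitutable customer choice. Its error, both as an estimate and as a source of policies, is an arbitrarily small fraction of the peak revenue. Its depth depends only on the accuracy, and for fixed accuracy its size is polynomial under the logit model with disjoint consideration sets. When the peak revenue is within a large constant factor of the optimal revenue, the approximation problem is complete for promise AM. For these instances, drawing a sample and solving an integer program is exactly the computational effort that arbitrary accuracy requires.

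Two questions remain open. We do not know whether time-invariant demand alone, without a bound on $W/V_1(c)$, allows a relative error guarantee of this kind. We also do not know how small a tree can be used in practice, since our values of $B$, $K$ and $N$ are chosen for the worst case.
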